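\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem,float,algorithm,algpseudocode,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\D}{\mathsf{D}}

\title{Automated Hallucination Detection\\ for Arbitrary Language Collections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

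\begin{abstract}
What must an algorithm learn in order to tell whether a language model hallucinates? Karbasi, Montasser, Sous and Velegkas proved that, for a countable collection of candidate languages, detecting hallucinations from positive examples is equivalent to identifying the target language. Without countability this equivalence is false, and so is the resulting characterization by Angluin's condition.

First, we characterize hallucination detection for \emph{every} collection over a countable domain. Detection is possible exactly when the learner can produce its own negative examples, listing all false statements and only finitely many true ones. This holds exactly when Angluin's tell-tales can be chosen so that they remain tell-tales under pointwise limits. On random data, the same condition separates exponentially small error from no guaranteed advantage over a coin flip.

Second, we settle the density version of the problem, which those authors left open. Comparing the density of hallucinations with a threshold, estimating it, and distinguishing no hallucinations from density one are all equivalent, and we characterize when they are possible. Finally, we characterize detection from incomplete negative examples, finitely many of which may be wrong. This last theorem contains both theorems of Karbasi et al.\ as special cases.
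\end{abstract}

\section{Introduction}

Large language models (LLMs) sometimes assert false statements, and there is far too much of their output for experts to check. One would like an algorithm that decides, from a corpus of true statements, whether a given model can be trusted.

Karbasi, Montasser, Sous and Velegkas \cite{KMSV25} formalized this task in the framework of Gold and Angluin \cite{Gol67,Ang80}. The true statements form an unknown language $K$ from a known collection $\cL$, and the outputs of the model form a set $G$. A detector reads an enumeration of $K$, queries $G$, and must eventually decide whether $G\subseteq K$. Their main theorem says that a \emph{countable} collection admits a detector if and only if it is identifiable in the limit.

Countability is a real restriction. As soon as infinitely many facts can vary independently, there are uncountably many possible worlds, and no learner can identify the true one. Detection may nevertheless be easy. If every statement has a negation, the detector need only wait for the corpus to contradict the model. This leads to the question we study:

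\begin{center}
\emph{When can hallucinations be detected, if the detector need not be able to identify the truth?}
\end{center}

In the example with negations, the corpus supplies negative examples indirectly. Our main result shows that this happens whenever detection is possible. Every detector can be converted, as a black box, into an algorithm that names the false statements.

\begin{mdframed}
\textbf{Informal Result I.} For every collection, hallucinations can be detected from positive examples if and only if all negative examples can be generated from them with finitely many mistakes. Both tasks are characterized by a version of Angluin's condition that is preserved under limits.
\end{mdframed}

Angluin's condition itself is not enough. We give a collection that satisfies it, and for which each individual model $G$ can be tested by a procedure tailored to $G$, but which has no detector. The reduction of \cite{KMSV25} tests one candidate language at a time, so it cannot see this obstruction.

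Karbasi et al.\ also ask about a relaxed task: deciding whether the \emph{density} of hallucinations exceeds a threshold. We characterize this task for all collections. To our knowledge the answer is new for countable collections too.

\begin{mdframed}
\textbf{Informal Result II.} The value of the threshold does not matter. If a model that never hallucinates can be distinguished from one that almost always does, then the density of hallucinations can be estimated. For some collections this is possible even though no algorithm can reliably name infinitely many false statements.
\end{mdframed}

Their second theorem shows that a complete and correct list of negative examples always suffices, and they ask how much of that list is needed. We give an exact answer for adversarial omissions.

\begin{mdframed}
\textbf{Informal Result III.} Suppose that some negative examples are withheld and some hallucinations are tolerated. Detection is possible exactly when tell-tales, again preserved under limits, exclude every difference between languages that is small enough to be withheld and too large to be tolerated.
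\end{mdframed}

\subsection{Related Work}

\subsubsection{Theoretical frameworks for LLMs}

The closest work is \cite{KMSV25}, whose model we use. We know of no later extension of its characterization. It belongs to the line of research begun by Kleinberg and Mullainathan \cite{KM24} on generation in the limit. Our notion of density comes from Kleinberg and Wei \cite{KW25a}. The weak Angluin condition, to which our density criterion reduces for countable collections, appears in work on generation with breadth \cite{KMV24,CP25}.

Several recent papers study generators that err infinitely often \cite{SBC26,PWZ26} or must avoid harmful strings \cite{AAK26}. They concern the design of a generator, whereas we audit a given one. Li, Han, Jiang and Gao \cite{LHJG26} characterize generation for arbitrary collections by an assignment of finite witnesses. Our condition also assigns finite sets to languages, but the two tasks are incomparable. For identification from random examples and its rates, see \cite{Ang88,KMV25}.

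\subsubsection{Inductive inference and descriptive set theory}

A question is decidable in the limit exactly when each answer is a countable union of locally closed sets \cite{Kel96,BGS15}. See \cite{KW25b} for a topological form of Angluin's theorem and \cite{DP94} for a statistical counterpart. Applied to detection, this general criterion is a statement about pairs $(K,G)$. Our characterizations eliminate $G$ and give a tell-tale condition on $\cL$ alone.

We use three earlier ideas. The lower bound adapts the locking sequences of Blum and Blum \cite{BB75}. The passage from detection to negative examples is a relative of the Jayne--Rogers theorem \cite{JR82} and especially of its computable version by Pauly and de Brecht \cite{PdB14}. They compute a function with finitely many revisions from uniform limit tests for the preimages of all open sets. Their argument can be adapted to our inclusion tests, although we give a direct reduction. The construction of our trees follows the method used by Solecki \cite{Sol94} for covering analytic sets by closed sets. For identification from partial negative data, see Baliga, Case and Jain \cite{BCJ95}.

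\section{Model and Formal Results}

\subsection{Model}

We identify the countable domain $\cX$ with $\N=\{1,2,\dots\}$ and write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. A \emph{language} is a nonempty subset of $\cX$. A \emph{collection} $\cL$ is any nonempty set of languages, countable or not. An \emph{enumeration} of $K$ is a sequence $w_1,w_2,\dots$ whose set of entries is $K$, and $S_t=\{w_1,\dots,w_t\}$. Algorithms may depend on $\cL$. Unless we say otherwise they are deterministic and need not be computable.

An adversary chooses $K\in\cL$, an enumeration of $K$, and a set $G\subseteq\cX$. At step $t$ the detector receives $w_t$, makes finitely many membership queries to $G$, and outputs $d_t\in\{0,1\}$. The output $0$ means that $G$ hallucinates.

\begin{definition}[Hallucination Detection in the Limit \cite{KMSV25}]\label{def:detect}
The collection $\cL$ \emph{allows detection} if some detector, for all choices of the adversary, converges to $1$ when $G\subseteq K$ and to $0$ when $G\not\subseteq K$.
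\end{definition}

The following task will take the place of identification. It involves no model $G$.

\begin{definition}[Refutation in the Limit]
A \emph{refuter} reads an enumeration of $K$ and outputs finite sets $R_1\subseteq R_2\subseteq\cdots$. It succeeds if $R=\bigcup_tR_t$ contains $\cX\setminus K$ and $R\cap K$ is finite. The collection $\cL$ \emph{allows refutation} if one refuter succeeds on every enumeration of every $K\in\cL$.
\end{definition}

\begin{example}\label{ex:worlds}
Take the domain $\N\times\{0,1\}$ and the languages $L_f=\{(n,f(n)):n\in\N\}$ for all $f:\N\to\{0,1\}$. A refuter lists $(n,1-b)$ upon seeing $(n,b)$, and a detector outputs $0$ once a listed string is found in $G$. The collection is not identifiable, since an identifier has only countably many possible inputs and hence countably many guesses.

It does not allow generation in the limit either. Suppose that $f$ has been fixed and listed on $[n]$ and the generator outputs $(m,b)$. If $m\le n$, this string is old or false. Otherwise the adversary sets $f(m)=1-b$. It then lists a longer initial segment and repeats. Conversely, countable collections of infinite languages always allow generation \cite{KM24} but need not allow detection \cite{KMSV25}. So the two tasks are incomparable.
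\end{example}

\paragraph{Tell-tales and limits.}
We write $K_n\to M$ if, for each $m$, we have $K_n\cap[m]=M\cap[m]$ for all large $n$. A family of subsets of $\cX$ is \emph{closed} if it contains all such limits of its members.

Let $\cB$ be a family of nonempty sets, thought of as the differences that must be excluded. A finite set $T\subseteq M$ is a \emph{$\cB$-tell-tale} of $M\subseteq\cX$ if
\[
\text{there is no } L\in\cL \text{ with } T\subseteq L\subseteq M \text{ and } M\setminus L\in\cB .
\]
The set $M$ need not belong to $\cL$. When $\cB$ consists of all nonempty sets we omit it. Thus Angluin's condition says that every language in $\cL$ has a tell-tale.

\begin{definition}[Closed Angluin Condition]\label{def:closed}
The collection $\cL$ satisfies the \emph{closed Angluin condition for $\cB$} if one can assign a finite set $T_K\subseteq K$ to each $K\in\cL$ so that the following holds. Whenever $K_1,K_2,\ldots\in\cL$ are all assigned the same set $T$ and $K_n\to M$, the set $T$ is a $\cB$-tell-tale of $M$.
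\end{definition}

Constant sequences show that $T_K$ must be a $\cB$-tell-tale of $K$. For countable collections the existence of such tell-tales is also sufficient (Lemma~\ref{lem:cells}).

\subsection{Formal Results}

Our main theorem makes no assumption on the collection.

\begin{theorem}\label{thm:main}
For every collection $\cL$, the following are equivalent.
\begin{enumerate}
\item $\cL$ allows detection.
\item $\cL$ allows refutation.
\item $\cL$ satisfies the closed Angluin condition.
\end{enumerate}
The reductions between (a) and (b) are computable, black-box, and independent of $\cL$. In particular, a computable detector exists if and only if a computable refuter does.
\end{theorem}

For countable $\cL$, condition (c) is Angluin's condition, so we recover Theorem~2.1 and Corollary~2.2 of \cite{KMSV25}. The last assertion adds something even there, because the reductions of \cite{KMSV25} use a membership oracle for $\cL$. For instance, the languages $L_f$ of Example~\ref{ex:worlds} with $f$ computable have a computable detector, but no computable learner identifies programs for them \cite{Gol67}.

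We turn to density. For an infinite set $G=\{g_1<g_2<\cdots\}$ and any $M\subseteq\cX$, put
\[
\rho_n(M)=\frac{|\{g_1,\dots,g_n\}\setminus M|}{n}.
\]
The upper and lower limits of $\rho_n(K)$ are the upper and lower densities of hallucinations among the outputs of the model.

\begin{theorem}\label{thm:density}
Let $\cL$ be any collection and let $0<c<1$. In the game of Definition~\ref{def:detect} with $G$ infinite, the following are equivalent.
\begin{enumerate}
\item Some detector converges to $1$ when $G\subseteq K$ and to $0$ when $\rho_n(K)\to1$.
\item Some detector converges to $1$ when $\limsup_n\rho_n(K)<c$ and to $0$ when $\liminf_n\rho_n(K)>c$.
\item Some algorithm outputs numbers that converge to $\lim_n\rho_n(K)$ whenever this limit exists.
\item $\cL$ satisfies the closed Angluin condition for the family of infinite sets.
\end{enumerate}
\end{theorem}

For countable $\cL$, condition (d) is the weak Angluin condition: each $K\in\cL$ has a finite subset $T$ such that $K\setminus L$ is finite for every $L\in\cL$ with $T\subseteq L\subseteq K$. Part (b) demands nothing when the density equals $c$. Proposition~\ref{prop:sharp} shows that this exception is unavoidable.

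Next we add negative examples. Call a family of sets \emph{hereditary} if it contains $\emptyset$ and all subsets of its members. Examples are the finite sets, the sets of size at most $k$, and the sets of upper density at most $c$ in $\cX$. One hereditary family $\cI$ will describe the tolerated hallucinations, and another, $\cJ$, the negative examples that may be withheld.

\begin{definition}[Detection with Imperfect Negative Examples]\label{def:general}
In addition to $K$, its enumeration, and $G$, the adversary chooses $N\subseteq\cX$ such that
\[
N\cap K\text{ is finite}\qquad\text{and}\qquad \cX\setminus(K\cup N)\in\cJ .
\]
At step $t$ it reveals $w_t$ and a finite set $N_t$, where $N_1\subseteq N_2\subseteq\cdots$ have union $N$. The collection \emph{allows $(\cI,\cJ)$-detection} if some detector always converges to $1$ when $G\subseteq K$ and to $0$ when $G\setminus K\notin\cI$.
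\end{definition}

\begin{theorem}\label{thm:general}
Let $\cI$ and $\cJ$ be hereditary. A collection allows $(\cI,\cJ)$-detection if and only if it satisfies the closed Angluin condition for $\cJ\setminus\cI$.
\end{theorem}

The case $\cJ=2^{\cX}$ is detection from positive examples alone, since the adversary may take $N=\emptyset$ and a detector may ignore $N$. With $\cI=\{\emptyset\}$ this is Definition~\ref{def:detect}. At the other extreme, if $\cJ\subseteq\cI$ then the condition is vacuous and every collection allows detection. This contains Theorem~2.3 of \cite{KMSV25}.

Exact detection is sensitive to both kinds of imperfection. For the collection $\{\cX\}\cup\{\cX\setminus\{x\}:x\in H\}$, with $H$ infinite, Theorem~\ref{thm:general} shows that withholding one negative example makes it impossible. So does dropping the requirement that $N\cap K$ be finite, however sparse $H$ is: the adversary can then use $N=H$ for every target.

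The same condition governs random data. An \emph{instance} is a distribution $P$ whose support is some $K\in\cL$, together with a set $G$ such that $G\subseteq K$ or $G\setminus K\notin\cI$. The examples $w_t$ are independent samples from $P$, and there are no negative examples.

\begin{theorem}\label{thm:rates}
Let $\cL$ be any collection and let $\cI$ be hereditary.
\begin{enumerate}
\item If $\cL$ satisfies the closed Angluin condition for $2^{\cX}\setminus\cI$, then one deterministic detector errs at step $t$ with probability at most $Ce^{-\gamma t}$ on every instance. Here $C,\gamma>0$ depend on the instance.
\item Otherwise, every randomized detector has an instance on which it is correct with probability at most $1/2$ at infinitely many steps.
\end{enumerate}
\end{theorem}

Failure of Angluin's condition is witnessed by a single language. Failure of the closed condition is witnessed by a tree. Its nodes are the finite strictly increasing sequences $s$ of positive integers. Let $n_s$ be the last entry of $s$, with $n_s=0$ at the root. The children of $s$ are the sequences $sn$ with $n>n_s$.

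\begin{definition}[Obstruction Tree]
A \emph{$\cB$-tree} for $\cL$ assigns to each node sets $L_s\subseteq M_s$ with $L_s\in\cL$ and $M_s\setminus L_s\in\cB$, subject to two requirements. For every $n>n_s$, the sets $L_{sn}$, $M_{sn}$ and $M_s$ agree on $[n]$. Along every infinite branch, the limit of the sets $M_s$ belongs to $\cL$.
\end{definition}

A language $K\in\cL$ without a $\cB$-tell-tale gives a tree with $M_s=K$ at every node.

\begin{theorem}\label{thm:tree}
A collection with a $\cB$-tree fails the closed Angluin condition for $\cB$. The converse holds for analytic collections, and in particular for all Borel collections.
\end{theorem}

Finally, several natural strengthenings of these theorems are false.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Some collection satisfies Angluin's condition and has a separate detector for each fixed $G$, but does not allow detection.
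\item Some collection satisfies the conditions of Theorem~\ref{thm:density}, although no algorithm can list, from every enumeration of every target $K$, an infinite set with only finitely many elements in $K$.
\item If $K$ and $\cX\setminus K$ are infinite and $0<c<1$, no detector decides in the limit whether $\lim_n\rho_n(K)>c$, even if it knows $K$ and is promised that the limit exists.
\item The converse in Theorem~\ref{thm:tree} fails for some non-analytic collection.
\end{enumerate}
\end{proposition}

\section{Overview of the Approach}

This section contains the full proofs. We begin with the reductions between detection and refutation. We then prove the tell-tale characterization in the general setting of Definition~\ref{def:general}.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}

\paragraph{Refutation $\implies$ hallucination detection.}
A wrong negative example is exposed once it appears in the enumeration. So finitely many of them do no harm to the detector that \cite{KMSV25} use for labeled data.

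\begin{lemma}\label{lem:ref-det}
If $\cL$ allows refutation, then it allows detection.
\end{lemma}

\begin{proof}
Output $0$ at step $t$ exactly when $G$ meets $R_t\setminus S_t$. If $G\subseteq K$, then $G\cap R$ is a finite subset of $K$ and is eventually contained in $S_t$. If $x\in G\setminus K$, then $x\in R_t\setminus S_t$ for all large $t$.
\end{proof}

\paragraph{Hallucination detection $\implies$ refutation.}
Here we must extract infinitely many verdicts on individual strings, with finitely many errors in total.

\begin{lemma}\label{lem:det-ref}
If $\cL$ allows detection, then it allows refutation.
\end{lemma}

Testing each singleton $\{x\}$ separately does not work, because every test may raise a false alarm of its own. Instead we keep a finite set $F$ of strings that caused false alarms, and we test $F\cup\{x\}$. All the false alarms that we record then occur in one run of the detector, on a model that never hallucinates. Write $\D(w_1,\dots,w_r;G)$ for the output of the detector at step $r$.

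\begin{algorithm}[H]
\caption{Refutation from Hallucination Detection}\label{alg:refute}
\begin{algorithmic}[1]
\State $F\gets\emptyset$, $q\gets0$, $s\gets0$, $R_0\gets\emptyset$
\For{$t=1,2,\dots$}
\State $U\gets\{x: q<x\le t\text{ and }\D(w_1,\dots,w_r;F\cup\{x\})=0\text{ for some }s<r\le t\}$
\State Output $R_t=R_{t-1}\cup[q]\cup U$
\If{$U\cap S_t\neq\emptyset$} \Comment{restart}
\State Take the least $x\in U\cap S_t$ and the least $r$ witnessing $x\in U$
\State $q\gets$ the maximum of $x$ and all strings queried in those $r$ steps
\State $F\gets F\cup\{x\}$, $s\gets r$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:det-ref}]
Run Algorithm~\ref{alg:refute} on an enumeration of $K\in\cL$. Each call to $\D$ is part of a legal run, so it terminates. At all times $F\subseteq K\cap[q]$, and every string added to $F$ later exceeds the current $q$.

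Suppose there are infinitely many restarts, and let $G^*\subseteq K$ be the union of the successive sets $F$. Just after a restart we have $G^*\cap[q]=F$, and $\D(w_1,\dots,w_s;F)=0$ with all queries in $[q]$. Hence $\D(w_1,\dots,w_s;G^*)=0$. Since $s$ increases at every restart, $\D$ outputs $0$ infinitely often on $G^*$. This is a contradiction.

So $(F,q,s)$ is eventually constant. From then on, a string that enters $U$ stays in $U$. No such string is in $K$, because it would later appear in $S_t$ and cause a restart. Thus $R\cap K$ is finite. Now let $x\notin K$. If $x\le q$, then $x\in R$. If $x>q$, then $\D$ converges to $0$ on $F\cup\{x\}$, so $x$ eventually enters $U$. Hence $\cX\setminus K\subseteq R$.
\end{proof}

\paragraph{Tell-tales as a countable cover.}
A \emph{$\cB$-cell} is a pair $(\cC,T)$ in which $\cC\subseteq2^{\cX}$ is closed and the finite set $T$ is a $\cB$-tell-tale of every member of $\cC$. Cells $(\cC_i,T_i)$ \emph{cover} $\cL$ if $\cL\subseteq\bigcup_i\cC_i$.

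\begin{lemma}\label{lem:cells}
A collection satisfies the closed Angluin condition for $\cB$ if and only if it is covered by countably many $\cB$-cells. For a countable collection, this holds if and only if each of its languages has a $\cB$-tell-tale.
\end{lemma}

\begin{proof}
Given an assignment as in Definition~\ref{def:closed}, pair each finite $T$ with the closure of $\{K:T_K=T\}$. These countably many cells cover $\cL$.

Conversely, let $(\cC_i,T_i)_{i\in\N}$ be a cover. For finite $K$ put $T_K=K$. For infinite $K$ choose $i(K)$ with $K\in\cC_{i(K)}$, and choose a finite $T_K$ with $T_{i(K)}\subseteq T_K\subseteq K$ and $|T_K|\ge i(K)$. Suppose $K_n\to M$ and $T_{K_n}=T$ for all $n$, so that $T\subseteq M$. If infinitely many $K_n$ are finite, then $M=T$, which is its own $\cB$-tell-tale because $\emptyset\notin\cB$. Otherwise some $i\le|T|$ equals $i(K_n)$ for infinitely many $n$. Then $M\in\cC_i$ and $T_i\subseteq T\subseteq M$, so $T$ is a $\cB$-tell-tale of $M$.

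The last assertion follows because a family with one member is closed.
\end{proof}

\paragraph{Closed Angluin condition $\implies$ hallucination detection.}
We prove a slightly stronger statement, which will also give exponential rates.

\begin{lemma}\label{lem:upper}
Suppose that $(\cJ\setminus\cI)$-cells $(\cC_i,T_i)_{i\in\N}$ cover $\cL$. Let $(K,N,G)$ be as in Definition~\ref{def:general}, with $G\subseteq K$ or $G\setminus K\notin\cI$. There is $n=n(K,N,G)$ such that Algorithm~\ref{alg:detect} is correct at every step $t\ge n$ at which $K\cap[n]\subseteq S_t$ and $N\cap[n]\subseteq N_t$.
\end{lemma}

The detector looks for a cell that explains both the data and the model. If the model must be rejected, compactness eventually excludes each cell. The danger is that new cells keep offering explanations. We prevent this by letting the least unconfirmed output of the model bound the number of cells consulted.

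\begin{algorithm}[H]
\caption{Hallucination Detection from a Cover}\label{alg:detect}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Query $G_t=G\cap[t]$ and put $m_t=\min\bigl((G_t\setminus S_t)\cup\{t\}\bigr)$
\State Say that $i$ \emph{passes} if $T_i\subseteq S_t$ and some $M\in\cC_i$ has $S_t\cup G_t\subseteq M$ and $M\cap N_t\subseteq S_t$
\State Output $1$ if some $i\le m_t$ passes, and $0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
First let $G\subseteq K$. Choose $i$ with $K\in\cC_i$, and then $n\ge i$ with $T_i\cup(N\cap K)\subseteq[n]$. At a step as in the statement, $i$ passes with $M=K$. Also $G\cap[n]\subseteq S_t$, so $m_t\ge n\ge i$. The output is $1$.

Now let $G\setminus K\notin\cI$. This set is nonempty, and we let $x$ be its least element. Consider $i\le x$. If $T_i\not\subseteq K$, then $i$ never passes. Suppose $T_i\subseteq K$. If some $M\in\cC_i$ contained $K\cup G$ and avoided $N\setminus K$, we would have
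\[
G\setminus K\ \subseteq\ M\setminus K\ \subseteq\ \cX\setminus(K\cup N).
\]
By heredity $M\setminus K\in\cJ\setminus\cI$. This contradicts the tell-tale property, since $T_i\subseteq K\subseteq M$. By compactness of $\cC_i$, there is therefore $n_i$ such that no member of $\cC_i$ contains $(K\cup G)\cap[n_i]$ and avoids $(N\setminus K)\cap[n_i]$.

Let $n$ be the maximum of $x$ and these finitely many $n_i$. At a step as in the statement, $m_t\le x$. A set $M$ witnessing that some $i\le x$ passes would contain $(K\cup G)\cap[n]$ and satisfy $M\cap N\cap[n]\subseteq S_t\subseteq K$. No such $M$ exists, so the output is $0$.
\end{proof}

\paragraph{Hallucination detection $\implies$ closed Angluin condition.}
For later use we assume only that the detector handles two extreme kinds of model.

\begin{lemma}\label{lem:lower}
Suppose that a detector $\D$ has the following properties in the game of Definition~\ref{def:general}.
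\begin{enumerate}[label=(\roman*)]
\item If $G$ is an infinite subset of $K$, it outputs $0$ only finitely often.
\item If $G\cap K$ is finite and $G\setminus K\notin\cI$, it outputs $0$ infinitely often.
\end{enumerate}
Then $\cL$ is covered by countably many $(\cJ\setminus\cI)$-cells.
\end{lemma}

We apply a locking argument to the data and the model together. The key point is that the sets locked by a given finite position form a closed family. Locking therefore passes to limits, including limits outside $\cL$.

\begin{proof}
A \emph{history} is a finite sequence $h=((w_1,N_1),\dots,(w_t,N_t))$ with finite sets $N_1\subseteq\dots\subseteq N_t$. It \emph{fits} $M\subseteq\cX$ if all $w_j$ lie in $M$ and all $N_j$ avoid $M$. We say that $\D$ \emph{rejects} $(h,G)$ if its run on $h$ with model $G$ terminates with last output $0$. Such a run makes finitely many queries.

A \emph{position} is a triple $p=(h,F,q)$ with $F\subseteq[q]$. It \emph{fits} $M$ if $h$ fits $M$ and $F\subseteq M$. It \emph{locks} $M$ if it fits $M$ and $\D$ rejects no pair $(h',G)$ such that
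\begin{equation}\label{eq:lock}
h'\text{ properly extends }h,\qquad h'\text{ fits }M,\qquad G\subseteq M,\qquad G\cap[q]=F.
\end{equation}

\emph{Step 1: every infinite $K\in\cL$ is locked by some position.}
Suppose not. We build positions $p_k=(h_k,F_k,q_k)$ that fit $K$, starting from the empty history, $F_0=\emptyset$ and $q_0=0$. Since $p_{k-1}$ does not lock $K$, there is a rejected pair $(h',G)$ satisfying \eqref{eq:lock} for $p_{k-1}$ and $K$. Choose $q_k\in K$ larger than $q_{k-1}$ and all queries in that run. Put
\[
F_k=(G\cap[q_k-1])\cup\{q_k\}.
\]
Extend $h'$ to a history $h_k$ that fits $K$, lists all of $K\cap[k]$ as positive, and lists all of $[k]\setminus K$ as negative.

The histories $h_k$ together enumerate $K$ with $N=\cX\setminus K$, which is legal because $\emptyset\in\cJ$. The set $G^*=\bigcup_kF_k$ is an infinite subset of $K$, and $G^*\cap[q_k]=F_k$ for every $k$. So each of the chosen rejections also occurs with model $G^*$. This contradicts (i).

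\emph{Step 2: the sets locked by a position $p$ form a closed family.}
Whether $p$ fits $M$ depends on finitely many strings. Suppose that $p$ fits $M$ but does not lock it, as witnessed by $(h',G)$. Choose $n\ge q$ at least as large as every string in $h'$ and every query in the run. Then $(h',G\cap[n])$ is a witness for every set that agrees with $M$ on $[n]$. Hence the sets not locked by $p$ form an open family.

\emph{Step 3: the cells.}
For a position $p=(h,F,q)$ and $A\subseteq[q]$, define
\[
\cC=\{M\subseteq\cX: p\text{ locks }M,\ M\cap[q]=A\},\qquad
T=A\cup\{\text{positive examples in }h\}.
\]
By Step 2 the family $\cC$ is closed, and all its members contain $T$. Suppose that $M\in\cC$ and $L\in\cL$ satisfy $T\subseteq L\subseteq M$ and $M\setminus L\in\cJ\setminus\cI$. Let the adversary choose the target $L$ and
\[
N=\cX\setminus M,\qquad G=F\cup(M\setminus L).
\]
This is legal, since $N\cap L=\emptyset$ and $\cX\setminus(L\cup N)=M\setminus L\in\cJ$. The positive examples of $h$ lie in $L$ and its negative examples lie in $N$, so the adversary can begin with $h$. Every history in the resulting run fits $M$.

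Since $F\subseteq A=M\cap[q]\subseteq L$, we have $G\subseteq M$ and $G\cap[q]=F$. As $p$ locks $M$, the detector never outputs $0$ after $h$. But $G\cap L=F$ is finite and $G\setminus L=M\setminus L\notin\cI$, which contradicts (ii). So $(\cC,T)$ is a cell.

There are countably many pairs $(p,A)$, and by Step 1 their cells cover the infinite languages of $\cL$. Add the cell $(\{K\},K)$ for each of the countably many finite $K\in\cL$.
\end{proof}

Theorem~\ref{thm:general} follows from Lemmas~\ref{lem:cells}, \ref{lem:upper} and~\ref{lem:lower}. Its case $\cI=\{\emptyset\}$, $\cJ=2^{\cX}$ is the equivalence of (a) and (c) in Theorem~\ref{thm:main}. Lemmas~\ref{lem:ref-det} and~\ref{lem:det-ref} give the equivalence of (a) and (b), by computable reductions that never refer to $\cL$.

\subsection{Proof of Theorem~\ref{thm:density}}

The main step is to pass from (d) to (b). The detector may be unable to locate hallucinations, so it cannot simply count them. However, every member of a suitable cell that contains $K$ differs from $K$ in finitely many strings. All such members give the same density, and the detector need not choose among them.

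\begin{proof}[Proof of Theorem~\ref{thm:density}]
Clearly (b) implies (a). Comparing the estimate with $1/2$ shows that (c) implies (a).

Assume (a). Let $\cI$ be the finite sets and $\cJ=2^{\cX}$, and let the detector ignore negative examples. If $G$ is infinite and $G\cap K$ is finite, then $\rho_n(K)\to1$. So Lemma~\ref{lem:lower} applies, and Lemma~\ref{lem:cells} gives (d).

Assume (d), and take a cover by cells $(\cC_i,T_i)$ for the family of infinite sets. Arrange the following statements, for $i,m\in\N$, in a single list:
\begin{align*}
A_{i,m}:&\quad T_i\subseteq K,\text{ and some }M\in\cC_i\text{ has }K\subseteq M\text{ and }\rho_n(M)\le c\text{ for all }n\ge m;\\
B_m:&\quad \rho_n(K)\ge c\text{ for all }n\ge m.
\end{align*}
At step $t$ the detector finds $g_1,\dots,g_t$ with finitely many queries. A statement \emph{passes} if it holds with $S_t$ in place of $K$ and with $n$ restricted to $m\le n\le t$. The detector takes the earliest passing statement among the first $t$. It outputs $1$ if this is some $A_{i,m}$, and $0$ if it is some $B_m$ or if none passes.

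We claim that each true statement passes at all large steps, and each false statement fails at all large steps. For $B_m$ this holds because $\rho_n(S_t)\ge\rho_n(K)$, with equality for fixed $n$ and large $t$. A true $A_{i,m}$ passes once $T_i\subseteq S_t$. If $A_{i,m}$ passes infinitely often, then $T_i\subseteq K$, and the decreasing closed families
\[
\{M\in\cC_i: S_t\subseteq M,\ \rho_n(M)\le c\text{ for }m\le n\le t\}
\]
are all nonempty. By compactness they have a common member, so $A_{i,m}$ is true. This proves the claim. The detector therefore settles on the first true statement, if there is one.

If $\limsup_n\rho_n(K)<c$, then some $A_{i,m}$ is true with $M=K$, and no $B_m$ is true. If $\liminf_n\rho_n(K)>c$, then some $B_m$ is true, and no $A_{i,m}$ is. Indeed, a witness $M$ would satisfy $T_i\subseteq K\subseteq M$, so $M\setminus K$ would be finite and $\rho_n(K)\le c+|M\setminus K|/n$ for $n\ge m$. This proves (b) for every threshold in $(0,1)$.

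To obtain (c), list the rationals in $(0,1)$ as $c_1,c_2,\dots$, and at step $t$ simulate $t$ steps of the detectors for the first $t$ thresholds. Let $I_{j,t}$ be $[0,c_j]$ if the $j$th detector outputs $1$, and $[c_j,1]$ otherwise. Take the largest $k\le t$ for which $\bigcap_{j\le k}I_{j,t}$ is nonempty, and output the least point of this intersection.

Suppose $\rho_n(K)\to\rho$. For each $j$ we have $\rho\in I_{j,t}$ for all large $t$, and this is automatic if $c_j=\rho$. So for each fixed $k$, the output and $\rho$ eventually both lie in the interval $\bigcap_{j\le k}I_{j,t}$. Its interior contains none of $c_1,\dots,c_k$. Since the rationals are dense, the outputs converge to $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

The upper bound holds because a fixed finite sample makes Algorithm~\ref{alg:detect} correct. For the lower bound we turn an enumeration into a distribution and follow the majority verdict of the randomized detector.

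\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For (a), apply Lemma~\ref{lem:upper} with $\cJ=2^{\cX}$ and $N=\emptyset$. At a step $t\ge n$, an error requires some string of $K\cap[n]$ to be missing from the sample. This has probability at most $\sum_{x\in K\cap[n]}(1-P(x))^t$, and each $P(x)$ in the sum is positive. The steps $t<n$ are absorbed into $C$.

For (b), suppose that on every instance a randomized detector $\D$ is correct with probability greater than $1/2$ at all large steps. Given an enumeration $w_1,w_2,\dots$ of $K$, draw independent indices $j_1,j_2,\dots$ with $\Pr[j_\ell=j]=2^{-j}$. Then $w_{j_1},w_{j_2},\dots$ are independent samples from a distribution with support $K$.

Let $a_{t,b}$ be the probability that $\D$ outputs $b$ at step $t$ on these samples. Let $a^r_{t,b}$ be the probability that it does so with $j_1,\dots,j_t\le r$ and with all its queries so far in $[r]$. The number $a^r_{t,b}$ is determined by $w_1,\dots,w_r$ and $G\cap[r]$, and it increases to $a_{t,b}$ as $r\to\infty$.

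Define a deterministic detector as follows. At step $r$, find the largest $t\le r$ such that $a^r_{t,b}>1/2$ for some $b$, and output that $b$. If there is no such $t$, output $1$. Let $b^*$ be the correct answer, and choose $t_0$ with $a_{t,b^*}>1/2$ for all $t\ge t_0$. For large $r$ we have $a^r_{t_0,b^*}>1/2$, so the selected $t$ is at least $t_0$. For such $t$ we have $a^r_{t,1-b^*}<1/2$, so the output is $b^*$. Thus $\cL$ allows $(\cI,2^{\cX})$-detection, and Theorem~\ref{thm:general} gives the closed Angluin condition for $2^{\cX}\setminus\cI$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

A tree lets us escape the cells of any proposed cover one at a time. For the converse, we discard the parts of the collection that can be covered and build a tree from what remains.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Suppose that $\cL$ has both a $\cB$-tree and a cover by $\cB$-cells $(\cC_i,T_i)$. We choose a branch, marking indices as we go. At node $s$, take the least unmarked $i$ with $T_i\subseteq L_s$. If there is none, move to any child. Otherwise $M_s\notin\cC_i$, because $T_i\subseteq L_s\subseteq M_s$ and $M_s\setminus L_s\in\cB$. As $\cC_i$ is closed, there is $n>n_s$ such that no member of $\cC_i$ agrees with $M_s$ on $[n]$. Mark $i$ and move to $sn$.

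Let $K\in\cL$ be the limit along this branch. It agrees with $M_s$ on $[n]$ whenever the branch moves from $s$ to $sn$, so it lies in no marked cell. Choose $j$ with $K\in\cC_j$. Then $T_j\subseteq K$. Since $L_s$ agrees with $K$ on $[n_s]$ along the branch, $T_j\subseteq L_s$ at all sufficiently deep nodes. So $j$ is eventually marked, a contradiction.

Now let $\cL$ be the image of a continuous map $\varphi:\N^{\N}\to2^{\cX}$. Call a subcollection \emph{small} if countably many $\cB$-cells cover it, with tell-tales always taken relative to $\cL$. Suppose that $\cL$ is not small. Write $V_u$ for the set of sequences with finite prefix $u$, and put
\[
Z=\N^{\N}\setminus\bigcup\{V_u:\varphi(V_u)\text{ is small}\}.
\]
The image of the complement of $Z$ is small, so $Z\neq\emptyset$. Moreover, if $V_u$ meets $Z$, then $\varphi(V_u\cap Z)$ is not small, since otherwise $\varphi(V_u)$ would be small.

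For each node $s$ we construct a prefix $u_s$ and a set $A_s$ such that $V_{u_s}$ meets $Z$ and $\varphi(z)\cap[n_s]=A_s$ for all $z\in V_{u_s}$. At the root both are empty. Given $u_s$, let $\cC$ be the closure of $\varphi(V_{u_s}\cap Z)$. Every member of $\cC$ meets $[n_s]$ in $A_s$, and $(\cC,A_s)$ is not a cell. Hence there are $M_s\in\cC$ and $L_s\in\cL$ with
\[
A_s\subseteq L_s\subseteq M_s,\qquad M_s\setminus L_s\in\cB .
\]
Both sets meet $[n_s]$ in $A_s$. For each $n>n_s$, put $A_{sn}=M_s\cap[n]$ and choose $z\in V_{u_s}\cap Z$ with $\varphi(z)\cap[n]=A_{sn}$. By continuity, a sufficiently long prefix of $z$ that properly extends $u_s$ can serve as $u_{sn}$.

By construction $L_{sn}$, $M_{sn}$ and $M_s$ agree on $[n]$. Along a branch the prefixes $u_s$ determine a sequence $z$, and $\varphi(z)\cap[n_s]=A_s=M_s\cap[n_s]$ at each of its nodes. So the limit along the branch is $\varphi(z)\in\cL$.
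\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of (a)]
Let the domain be the finite binary words. For $a\in\{0,1\}^{\N}$, let $P_a$ be the set of prefixes of $a$. For a finite word $u$, let $Q_u=P_{u10^\infty}\setminus\{u1\}$. Let $\cL$ consist of all the $P_a$ and $Q_u$.

Distinct sequences share only finitely many prefixes, and $u10^\infty$ determines $u$. So the only proper inclusions in $\cL$ are $Q_u\subsetneq P_{u10^\infty}$. Thus each $L\in\cL$ has a tell-tale $T_L$, namely $\{u1\}$ for $L=P_{u10^\infty}$ and $\emptyset$ for all other languages.

Fix $G$. If it is finite, output $1$ exactly when $G\subseteq S_t$. If it is infinite, at most two languages contain it. Output $1$ exactly when one of them, $L$, satisfies $T_L\subseteq S_t\subseteq L$. For large $t$ this holds if and only if $K=L$. So each fixed $G$ has a detector.

Suppose that cells $(\cC_i,T_i)$ cover $\cL$. The closed sets $\{a:P_a\in\cC_i\}$ cover $\{0,1\}^{\N}$. By Baire's theorem, one of them contains all extensions of some word $v$. For this $i$,
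\[
T_i\subseteq P_{v0^\infty}\cap P_{v10^\infty}\subseteq Q_v\subsetneq P_{v10^\infty}\in\cC_i .
\]
This contradicts the tell-tale property. By Theorem~\ref{thm:main}, $\cL$ does not allow detection.
\end{proof}

\begin{proof}[Proof of (b)]
Let
\[
\cL=\{K\subseteq\N: |K\cap[2n]|\in\{n-1,n\}\text{ for all }n\}.
\]
This family is closed, and $|M\setminus L|\le1$ whenever $L\subseteq M$ both belong to it. So $(\cL,\emptyset)$ is a cell for the family of infinite sets, and Theorem~\ref{thm:density}(d) holds.

Suppose an algorithm always lists an infinite set with only finitely many elements in the target. We build $K_k\in\cL$ and $m_k$ such that $|K_k\cap[2n]|=n-1$ for all $n\ge m_k$, and $K_k$ contains all examples given before stage $k$. Start with $K_1=\{4,6,8,\dots\}$ and $m_1=1$.

In stage $k$, continue with an enumeration of $K_k$ until all of $K_k\cap[2m_k]$ has appeared and the algorithm has listed some $y_k\notin K_k$ with $y_k>2m_k$. Choose $z_k\in K_k$ larger than $y_k$ and all examples so far. Put
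\[
K_{k+1}=(K_k\cup\{y_k\})\setminus\{z_k\},\qquad m_{k+1}=z_k .
\]
The number of elements in $[2n]$ rises from $n-1$ to $n$ when $y_k\le2n<z_k$, and is otherwise unchanged. So the invariant is maintained.

The sets $K_k$ converge to some $K\in\cL$ with $K\cap[2m_k]=K_k\cap[2m_k]$. No example is ever removed, so the examples enumerate $K$. The algorithm lists the infinitely many strings $y_k$, all of which lie in $K$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of (c)]
Suppose such a detector exists. Fix an enumeration of $K$, and let $c_k=c+(1-c)/(k+1)$. We build $G$ in stages, starting from an initial segment with one element. In stage $k$, extend the current initial segment to an infinite set by a greedy rule: take the next element outside $K$ if the current fraction $\rho_n(K)$ is below $c_k$, and inside $K$ otherwise. Under this rule $\rho_n(K)\to c_k$, and
\[
|\rho_{n+1}(K)-c_k|\le\max\{|\rho_n(K)-c_k|,\ 1/(n+1)\}.
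\]
Since $c_k>c$, the detector outputs $0$ at some step later than $k$. Freeze a longer initial segment that covers all queries up to that step, has at least $k$ elements, and ends with $|\rho_n(K)-c_k|\le1/k$.

For the final set $G$, the displayed inequality and $c_k\to c$ give $\rho_n(K)\to c$. Yet the detector outputs $0$ infinitely often.
\end{proof}

\begin{proof}[Proof of (d)]
In the collection from (a), keep all the $Q_u$, and keep $P_a$ only for $a$ in a Bernstein set. A Bernstein set is not meager, so one of the closed sets $\{a:P_a\in\cC_i\}$ from any cover would still have nonempty interior. As in (a), the closed Angluin condition fails.

If there were a tree, its languages $L_s$ and its branch limits would form an analytic subcollection with the same tree. A Bernstein set contains no uncountable analytic set, so this subcollection would be countable. It inherits Angluin's condition, and hence satisfies the closed condition by Lemma~\ref{lem:cells}. This contradicts the first part of Theorem~\ref{thm:tree}.
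\end{proof}

\section{Conclusion}

For arbitrary collections, hallucination detection amounts to deriving negative examples from positive ones with finitely many mistakes. Identification is the form this ability takes when the collection is countable. One condition on tell-tales, with different families of excluded differences, characterizes exact detection, density thresholds, incomplete negative examples, and detection from random data.

Apart from the reductions between detection and refutation, our results are information-theoretic. It remains open to characterize computable density estimation. We also assume that the positive examples are correct and that only finitely many negative examples are wrong. Persistent random noise in the labels is a natural next case.

\appendix
\section{Preliminaries}

\subsection{Identification and Generation in the Limit}

A collection is \emph{identifiable in the limit} if some algorithm, on every enumeration of every $K\in\cL$, eventually outputs one fixed name of $K$ \cite{Gol67}. Without computability requirements, Angluin's theorem \cite{Ang80} states that a countable collection is identifiable if and only if each of its languages has a tell-tale. A collection of infinite languages \emph{allows generation in the limit} if some algorithm, on every such enumeration, outputs an element of $K\setminus S_t$ at all large steps $t$ \cite{KM24}. We use these notions only for comparison.

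\subsection{Topological Facts}

We use the following standard facts; see \cite{Kec95}.

The space $2^{\cX}$ with pointwise convergence is compact and metrizable. In particular, a decreasing sequence of nonempty closed families has a common member. A set is \emph{meager} if countably many closed sets with empty interior cover it. Baire's theorem implies that $\{0,1\}^{\N}$ is not meager.

A nonempty set is \emph{analytic} if it is a continuous image of $\N^{\N}$, and the empty set is also counted as analytic. Borel sets are analytic. Countable unions of analytic sets are analytic, as are their preimages under continuous maps between Polish spaces. Every uncountable analytic set contains a nonempty perfect set.

A \emph{Bernstein set} is a subset of $\{0,1\}^{\N}$ such that neither it nor its complement contains a nonempty perfect set. Such sets exist by the axiom of choice. They are not meager, because the complement of a meager set contains a nonempty perfect set.

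\end{document}
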